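# Low-degree rotation invariant algorithms need $d$, $d^{3/2}$ or $d^2$ examples to learn a sparse Boolean target

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse functions on the hypercube $\{\pm1\}^d$, such as parities, are a standard test of feature learning. Gradient descent on a fully connected network with Gaussian initialization is rotation invariant, and this is known to force nearly $d$ examples. For parities of three or more bits, every known rotation invariant method that comes close to this bound takes exponential time. We determine the sample exponent of rotation invariant algorithms whose prediction is a low-degree polynomial in the instances. For every fixed sparse target, the exponent depends only on the leap $\ell$ of the target. It equals $1$ if $\ell\le2$, $3/2$ if $\ell=3$, and $2$ for all $\ell\ge4$. The lower bounds hold up to degree $d^{\Omega(1)}$ and allow arbitrary dependence on the labels. The upper bounds are attained in constant degree and polynomial time. The exponent stops at $2$ because $d^{2+\varepsilon}$ unlabeled instances reveal the coordinate axes.

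## 1 Introduction

A basic question in learning theory is how many examples are needed to find the few features that determine a label. In the most studied version, the instance $x$ is uniform on $\{\pm1\}^d$ and the label depends on a constant number $s$ of coordinates. Exhaustive search solves this problem in polynomial time from $O(\log d)$ examples.

Standard neural networks cannot search over coordinates. If the input layer is fully connected and has a Gaussian initialization, then gradient descent is *rotation invariant*: rotating all instances leaves the distribution of its predictions unchanged (Ng, 2004; Warmuth et al., 2021). Glasgow (2024) proved that such algorithms need $d/\log^2d$ examples for the parity of two bits, and that SGD matches this up to logarithms. For longer parities, $O(d)$ examples still suffice if exponential time is allowed (Suzuki et al., 2023). These results leave open how many examples an *efficient* rotation invariant algorithm needs.

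In this paper we answer the question in the low-degree polynomial model, a standard model for computational barriers in estimation (Schramm and Wein, 2022). The answer depends on the *leap* $\ell$ of the target, the largest number of new coordinates that must be discovered at once. A parity of $k$ bits has leap $k$. The table gives the exponent of $d$ in the sample complexity.

| Leap | Low degree | Rotation invariant | Both (this paper) |
|---|---|---|---|
| $\ell\le2$ | $0$ | $1$ | $1$ |
| $\ell=3$ | $0$ | $1$ | $3/2$ |
| $\ell\ge4$ | $0$ | $1$ | $2$ |

Rotation invariance thus opens a statistical-computational gap in a problem that otherwise has none. The last row also separates the cube from Gaussian inputs, where the exponent grows without bound with the leap (Damian et al., 2025).

The difficulty is that the cube is not rotation invariant, so the unlabeled instances carry information about the axes. A lower bound must show that this information is unusable with fewer than $d^2$ instances, although it solves the problem with slightly more. We construct a dual certificate indexed by multigraphs on the examples and bound it by a charging argument. The argument shows that an example contributes only through a Fourier coefficient of the target or through a moment of order at least four.

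**Notation:** For $B\subseteq[d]$, $x_B$ is the restriction of $x$ to $B$ and $\chi_B(x)=\prod_{j\in B}x_j$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $(m)_e=m(m-1)\cdots(m-e+1)$. The Hermite polynomials are $\mathrm{He}_0=1$, $\mathrm{He}_1(t)=t$, $\mathrm{He}_2(t)=t^2-1$, and so on.

## 2 Preliminaries

*Data model:* The examples $(x_1,y_1),\dots,(x_n,y_n)$, $n\ge1$, are i.i.d. Each instance is uniform on $\{\pm1\}^d$. Its label lies in a finite set $\mathcal Y\subset[-1,1]$, with a conditional distribution that depends only on $x_S$, where $|S|=s$. We call this conditional distribution the *link*. In asymptotic statements the link is fixed and $d\to\infty$. Algorithms may know the link.

*Excess risk:* Let $g(x)=\mathbb E[y\mid x]$, which we assume is not constant. For a fresh test instance $x_0$, the excess square loss of a prediction $\hat y$ is
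$$\mathcal E=\mathbb E\,(\hat y-g(x_0))^2 .$$

*Leap:* For $T\subseteq S$, let
$$\Delta(T)=\mathbb E\,\mathrm{Var}(g(x)\mid x_T)$$
be the risk that remains when only the coordinates in $T$ are used. Let $k(T)$ be the smallest size of a nonempty $B\subseteq S\setminus T$ for which $\mathbb E[\chi_B(x)\mid x_T,y]$ is not identically zero. If there is no such $B$, put $k(T)=\infty$. In that case $x_{S\setminus T}$ is independent of $(x_T,y)$, so $\Delta(T)=0$. The leap is
$$\ell=\max\{k(T):\Delta(T)>0\}.$$
For $\pm1$ labels, $k(T)$ is the least $|A\setminus T|$ over the sets $A\not\subseteq T$ in the Fourier support of $g$, so $\ell$ is the leap of Abbe et al. (2023). For general labels the definition adapts the statistical query leap of Joshi et al. (2024).

**Definition 2.1.** An algorithm maps instances $x_0,\dots,x_n\in\mathbb R^d$, labels $y_1,\dots,y_n$ and a random seed to a prediction $\hat y$.

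- It is *rotation invariant* if multiplying all $n+1$ instances by the same orthogonal matrix leaves the distribution of $\hat y$ unchanged.
- It has *degree* $D$ if, for every choice of labels and seed, $\hat y$ is a polynomial of total degree at most $D$ in the entries of the instances.

The effect of each restriction alone is elementary.

**Proposition 2.2.** *Fix a link and $\varepsilon>0$.*

1. *An algorithm of constant degree, which does not know $S$, achieves $\mathcal E\to0$ when $n\ge d^{\varepsilon}$.*
2. *A rotation invariant algorithm achieves $\mathcal E\to0$ when $n\ge d^{1+\varepsilon}$.*
3. *Every rotation invariant algorithm has $\mathcal E\ge \mathrm{Var}(g)-2n\ln(d+1)/\lfloor d/s\rfloor$.*

The proof is in Appendix A. Our main result describes the two restrictions together.

**Theorem 2.3.** *Fix a link with leap $\ell$ and $\varepsilon>0$, and let $\kappa=\min\{\max\{\ell,2\},4\}$.*

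1. *If $n\le d^{\kappa/2-\varepsilon}$, then every rotation invariant algorithm of degree at most $d^{\varepsilon/80}$ has $\mathcal E\ge c-o(1)$, where $c>0$ depends only on the link. For a noise-free parity, $c=1$.*
2. *If $n\ge d^{\kappa/2+\varepsilon}$, then a rotation invariant algorithm of constant degree, running in polynomial time, achieves $\mathcal E\to0$.*

## 3 Lower Bound for Low-Degree Rotation-Invariant Algorithms

### 3.1 Reduction to Polynomials in the Inner Products

We begin by averaging over a Haar-distributed rotation. Warmuth et al. (2021) and Ghosh et al. (2026) use this step for rotation invariant input distributions, but it needs no assumption on the inputs.

**Lemma 3.1.** *For every rotation invariant algorithm, there is a deterministic predictor with no larger excess risk that depends only on the labels and the inner products $\langle x_u,x_v\rangle$. If the algorithm has degree $D$, this predictor is a polynomial of degree at most $D$ in the inner products, for each choice of labels.*

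*Proof.* We may assume that the risk is finite. It does not change if we first multiply all instances by a Haar-distributed $U\in O(d)$. Fix a seed for which the risk of this modified algorithm is at most its average, and then average the prediction over $U$. By Jensen's inequality the risk does not increase.

The resulting predictor is invariant under $O(d)$, so it depends on the instances only through their inner products. Averaging preserves polynomials of degree at most $D$. By the first fundamental theorem of invariant theory (Weyl, 1939), an $O(d)$-invariant polynomial of degree at most $D$ in several vectors is a polynomial of degree at most $D/2$ in their inner products. ∎

### 3.2 Excess Risk of Polynomials in the Inner Products

**Theorem 3.2.** *Let $\kappa\in\{2,3,4\}$ and let $T\subseteq S$ satisfy $k(T)\ge\kappa$. Every rotation invariant algorithm of degree $D$ has*
$$\mathcal E\ \ge\ \Delta(T)\left(1-32\,(D+s)^{18}\Big(\frac{n}{d^{\kappa/2}}\Big)^{1/4}\right).$$

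For $\ell\ge2$, part 1 of Theorem 2.3 follows by choosing a set $T$ that attains the leap. For $\ell=1$ it follows from part 3 of Proposition 2.2. The full proof of Theorem 3.2 is in Appendix B. It has four steps.

1. We reveal the labels and the coordinates in $T$. It remains to predict a centered function $f$ of the other relevant coordinates of $x_0$.
2. We construct a random variable $Q$ with $\mathbb E[Qp]=\mathbb E[fp]$ for every admissible polynomial $p$. Its coefficients solve a triangular system indexed by connected multigraphs on the examples.
3. We bound the coefficients. Each vertex costs a factor $n$ in $\mathbb EQ^2$ and each edge gains a factor $1/d$. A vertex can be eliminated from a multigraph only if at least $\kappa$ edges meet it, which produces the ratio $n/d^{\kappa/2}$.
4. We conclude that $\mathbb EQ^2$ is small. By Cauchy–Schwarz, no admissible $p$ correlates with $f$.

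The theorem applies directly to polynomial networks of any width, with unlimited reuse of the examples.

**Corollary 3.3.** *Consider a network $N(Wx,Z)$, where $N$ is a polynomial of total degree $q\ge1$. Initialize $W$ from a rotation invariant distribution, independently of the other weights $Z$. Run $t$ steps of gradient descent on the square loss, with any step sizes and minibatches chosen independently of the data. If $(2q+1)^{t+1}\le d^{\varepsilon/80}$, then the lower bound of Theorem 2.3 holds for the trained network.*

*Proof.* The algorithm is rotation invariant (Warmuth et al., 2021). If the weights have degree at most $D'$ in the instances, then the gradient has degree at most $(2q-1)(D'+1)+1$. So one step multiplies $D'+1$ by at most $2q+1$, and the final prediction has degree at most $q(2q+1)^t$. ∎

## 4 Upper Bounds for Low-Degree Rotation-Invariant Algorithms

Part 2 of Theorem 2.3 follows from two algorithms, analyzed in Appendix C.

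**Theorem 4.1.** *For every link and $\varepsilon>0$, a rotation invariant algorithm of constant degree and polynomial running time achieves $\mathcal E\to0$ from $d^{2+\varepsilon}$ examples.*

On the cube, $xx^\top-I$ has zero diagonal. With $d^{2+\varepsilon}$ instances, the diagonal matrices can therefore be identified as the kernel of an empirical covariance operator. This identification uses no coordinates. Once the projection onto that kernel is available, we can simulate the algorithm in part 1 of Proposition 2.2.

**Theorem 4.2.** *Let $\kappa\in\{2,3\}$. For every link with $\ell\le\kappa$ and every $\varepsilon>0$, a rotation invariant algorithm of constant degree and polynomial running time achieves $\mathcal E\to0$ from $d^{\kappa/2+\varepsilon}$ examples.*

This algorithm repeatedly enlarges a subspace of relevant directions, using moments of order at most $\kappa$. An intermediate subspace need not be spanned by coordinate vectors. We show that the identities $x_j^2=1$ force the final one to be.

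**Rate separation between hard and soft labels:** The leap depends on the whole link, and not only on $g$. Let
$$g(x)=\sum_{i=1}^5 2^{-i}\prod_{j\le5,\ j\ne i}x_j .$$
With $\pm1$ labels of mean $g(x)$, the leap is $4$ and the exponent is $2$. The soft label $y=g(x)$ determines all five monomials, hence every product $x_ix_j$ with $i,j\le5$. The leap is then at most $2$ and the exponent is $1$.

## 5 Related works

*Lower bounds from invariance:* Ng (2004), Warmuth et al. (2021) and Li et al. (2021) prove information-theoretic lower bounds for rotation invariant algorithms. Closest to our setting is the $d/\log^2d$ bound of Glasgow (2024, Proposition F.1). By part 2 of Proposition 2.2, no bound of this kind can have an exponent above $1$ for a sparse target.

*Query and time lower bounds on the cube:* Abbe and Boix-Adserà (2022), Abbe et al. (2023) and Joshi et al. (2024) bound the number of noisy gradient steps or statistical queries. For constant $s$ these bounds are polynomial, and they are compatible with polynomial-time learning from $O(\log d)$ examples. Abbe et al. (2023) conjecture that online SGD uses about $d^{\max(\ell-1,1)}$ examples. Theorem 2.3 shows that for every $\ell\ge3$, efficient rotation invariant algorithms can use polynomially fewer.

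*Gaussian inputs:* Damian et al. (2025) give low-degree lower bounds and matching spectral algorithms for Gaussian multi-index models. In that setting the instances alone reveal nothing about the hidden directions. Our Theorem 4.2 adapts their sequential estimator, based on unfolded Hermite tensors, to the cube.

*Recovering the axes:* Separating $\pm1$ sources by linearizing the equations $x_j^2=1$ is an idea of van der Veen and Paulraj (1996). Kueng and Tropp (2021) treat a related factorization problem. Theorem 4.1 implements the idea by a polynomial. Auddy and Yuan (2023) identify $d^2$ as the computational sample threshold of independent component analysis over a class of source distributions. Our lower bound concerns the uniform cube itself, with labels.

*Low-degree estimation:* Bounding a correlation through a recursively solved linear system is due to Schramm and Wein (2022), Wein (2023) and Sohn and Wein (2025). Multigraph expansions of invariant polynomials, including the basis $W_K$ used below, are studied by Jones and Potechin (2022). Kunisky et al. (2024) use related expansions for tensor models. The main new step here is Lemma B.3, which controls the certificate when $n$ is far larger than $d$.

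## 6 Conclusion

For low-degree rotation invariant algorithms, sparse Boolean targets fall into exactly three classes, with sample exponents $1$, $3/2$ and $2$. The lower bound is unconditional within this model. For general polynomial-time algorithms it is evidence rather than proof, and lattice methods are known to beat low-degree bounds in some other discrete problems (Zadik et al., 2022). Extending Corollary 3.3 to ReLU networks and to polynomially many steps remains open.

## A Proof of Proposition 2.2

*Part 1.* Let $g_A$ be the Fourier coefficients of $g$, and let $\hat g_A=\frac1n\sum_iy_i\chi_A(x_i)$. Fix an integer $r>s/\varepsilon$ and put
$$\rho(t)=t\Big(1-\prod_c\big(1-(t/c)^{2r}\big)\Big),$$
where $c$ ranges over the nonzero values of $g_A$. The polynomial $\rho$ is odd, is divisible by $t^r$, and fixes every $g_A$. Predict with
$$F=\sum_{|A|\le s}\rho(\hat g_A)\,\chi_A(x_0).\tag{1}$$
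By Parseval's identity, $\mathcal E=\sum_{|A|\le s}\mathbb E(\rho(\hat g_A)-g_A)^2$. The at most $2^s$ terms with $g_A\ne0$ are $O(1/n)$. Every other term is $O(\mathbb E\hat g_A^{2r})=O(n^{-r})$. Hence $\mathcal E=O(1/n+d^sn^{-r})\to0$.

*Part 2.* View $g$ as a function of $s$ bits. Apply a Haar rotation to all instances, and minimize the empirical square loss over the functions $x\mapsto g(\mathrm{sign}(Wx))$ with $W\in\mathbb R^{s\times d}$. This class contains the rotated target. It realizes at most $(n+1)^{sd}$ prediction vectors on $n$ points, so uniform convergence gives $\mathcal E=O(\sqrt{sd\log n/n})$.

*Part 3.* Let $X$ be the training matrix. By Lemma 3.1 we may assume that the prediction depends on $x_0$ only through $Xx_0$, which takes at most $(d+1)^n$ values. Take $\lfloor d/s\rfloor$ disjoint sets $S_i$ of size $s$. The vectors $x_{0,S_i}$ are independent given $X$, so
$$\sum_iI(x_{0,S_i};Xx_0\mid X)\le I(x_0;Xx_0\mid X)\le n\ln(d+1).$$
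By symmetry, each term on the left equals $I(x_{0,S};Xx_0\mid X)$. The labels are independent of $x_0$ given $X$. Since $|g|\le1$, Pinsker's inequality bounds the variance of $\mathbb E[g(x_0)\mid X,y,Xx_0]$ by $2I(x_{0,S};Xx_0\mid X)$. This proves the claim. ∎

## B Proof of the Lower Bound

### B.1 Conditioning

Put $\lambda=n/d^{\kappa/2}$, $L=D+s$ and $\eta=32L^{18}\lambda^{1/4}$. We may assume $\eta<1$. Then $\lambda<1$, and $\lambda\ge d^{-2}$ gives $L\le d/2$.

Let $R=S\setminus T$, $J=[d]\setminus S$ and $m=|J|$. Condition on all training labels and on $x_{u,T}$ for $u=0,\dots,n$. All expectations in this appendix are conditional on these values. The following facts hold.

- The instances $x_0,\dots,x_n$ are independent.
- The entries $x_{uj}$ with $j\in J$ are independent uniform signs, independent of all other entries.
- For $u\ge1$ and $B\subseteq R$ with $1\le|B|<\kappa$, we have $\mathbb E\chi_B(x_u)=0$.

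Let $G_{uv}=\sum_{j\in R\cup J}x_{uj}x_{vj}$, and let $\mathcal P$ be the space of polynomials of degree at most $D$ in $(G_{uv})_{u<v}$. The predictor of Lemma 3.1 belongs to $\mathcal P$. We prove that every function $f$ of $x_{0,R}$ with $\mathbb Ef=0$ satisfies
$$(\mathbb E[fp])^2\le\eta\;\mathbb Ef^2\;\mathbb Ep^2\qquad\text{for all }p\in\mathcal P.\tag{2}$$

This implies Theorem 3.2. Indeed, (2) gives $\mathbb E(f-p)^2\ge(1-\eta)\mathbb Ef^2$ for all $p\in\mathcal P$. Take $f=g(x_0)-\mathbb Eg(x_0)$, note that $\mathcal P$ contains the constants, and average over the conditioning. From now on we normalize $\mathbb Ef^2=1$.

### B.2 Required Lemmas

A *graph* is a loopless multigraph on $\{0,\dots,n\}$. For a graph $K$, let $e(K)$ be its number of edges, let $V(K)$ be its set of non-isolated vertices, and let $\nu(K)=|V(K)\setminus\{0\}|$. Connectivity always refers to $V(K)$.

A *coloring* $c$ of $K$ assigns an element of $R\cup J$ to each edge, with parallel edges treated as distinct. Let $\mu_{uj}$ be the number of edges of color $j$ at vertex $u$. Define
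$$W_K=\sum_c\prod_{u,j}\mathrm{He}_{\mu_{uj}}(x_{uj}).$$

**Lemma B.1.** *On the cube, $\mathcal P$ lies in the span of the $W_K$ with $e(K)\le D$.*

*Proof.* We have $\prod_{uv\in K}G_{uv}=\sum_c\prod_{u,j}x_{uj}^{\mu_{uj}}$. Let $\nabla^2$ be the Laplacian in all the variables. The operator $\exp(-\nabla^2/2)$ replaces each power by the corresponding Hermite polynomial, and it commutes with rotations. So $W_K$ equals $\prod_{uv\in K}G_{uv}$ plus an invariant polynomial of lower degree. By Weyl's theorem, the latter is a polynomial of degree less than $e(K)$ in the $G_{uv}$. The diagonal entries $G_{uu}$ are constant on the cube. The claim follows by induction on $e(K)$. ∎

Let $\mathcal H$ be the set of connected graphs $H$ with $0\in V(H)$ and $1\le e(H)\le D$. For $H\in\mathcal H$, let $\mathcal C_H$ be the set of distinct monomials
$$\prod_{uv\in H}x_{u,c(uv)}\,x_{v,c(uv)}$$
obtained from *injective* colorings $c$ with colors in $J$. Put
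$$\psi_H=\frac1{(m)_{e(H)}}\sum_{\chi\in\mathcal C_H}\chi .$$
The sets $\mathcal C_H$ are disjoint families of orthonormal characters, and $|\mathcal C_H|\le(m)_{e(H)}$. So the $\psi_H$ are orthogonal and
$$\mathbb E\psi_H^2\le\frac1{(m)_{e(H)}}\le(2/d)^{e(H)}.\tag{3}$$
For the empty graph put $\psi_\emptyset=f$. For $H\in\mathcal H\cup\{\emptyset\}$ and any graph $K$, let $M(H,K)=\mathbb E[\psi_HW_K]$.

We next compute $M$. In a coloring of $K$, a *class* is a nonempty set consisting of all edges of one color $j\in J$. A class is *closed* if every vertex has even degree in it. It is *open* if exactly two vertices have odd degree in it, and these two are its *ends*. The coloring *reduces to* $H$ if every class is open or closed and the pairs of ends of the open classes form the edge multiset of $H$.

For $t=\pm1$ we have $\mathrm{He}_\mu(t)=\mathrm{He}_\mu(1)\,t^\mu$. Orthogonality of the characters in the columns $J$ therefore gives
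$$M(H,K)=\frac1{(m)_{e(H)}}\sum_{c\text{ reduces to }H}w(c),\qquad w(c)=\prod_{u,j}\mathrm{He}_{\mu_{uj}}(1)\cdot\prod_u\mathbb E\Big[\prod_{j\in R}x_{uj}^{\mu_{uj}}\Big].\tag{4}$$
When $H=\emptyset$, the expectation for $u=0$ contains an additional factor $f$.

A coloring with $w(c)\ne0$ has two properties.

- **(P1)** No $\mu_{uj}$ equals $2$.
- **(P2)** At each vertex $u\ne0$, the number of edges with colors in $R$ is either zero or at least $\kappa$.

Property (P1) holds because $\mathrm{He}_2(1)=0$. For (P2), suppose the number lies between $1$ and $\kappa-1\le3$. By (P1), every nonzero $\mu_{uj}$ with $j\in R$ is odd. The expectation at $u$ is then $\mathbb E\chi_B(x_u)$ with $1\le|B|<\kappa$, which is zero.

**Lemma B.2.** *Put $r_\emptyset=-1$, and for $K\in\mathcal H$ define recursively*
$$r_K=-\sum_{H\in\mathcal H\cup\{\emptyset\},\ e(H)<e(K)}r_H\,M(H,K).\tag{5}$$
*Then $Q=\sum_{H\in\mathcal H}r_H\psi_H$ satisfies $\mathbb E[Qp]=\mathbb E[fp]$ for all $p\in\mathcal P$.*

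*Proof.* By Lemma B.1 it suffices to take $p=W_K$ with $e(K)\le D$.

If a coloring of $K$ reduces to $H\in\mathcal H$, then $e(K)\ge e(H)$. Equality holds only if each edge forms its own class, and then $H=K$. There are $(m)_{e(K)}$ such colorings, each of weight $1$, so $M(K,K)=1$. For $K\in\mathcal H$, equation (5) is therefore exactly the required identity.

For general $K$, let $K_0$ be the component of vertex $0$, which may be empty, and let $K_1$ be the rest. Then $W_K=W_{K_0}W_{K_1}$. Independence of the instances gives
$$\mathbb E[fW_K]=\mathbb E[fW_{K_0}]\;\mathbb EW_{K_1}.$$
The ends of an open class lie in the same component of that class, because every component has an even number of odd vertices. Each $H\in\mathcal H$ is connected and contains $0$. Hence $M(H,K)=M(H,K_0)=0$ unless $V(H)\subseteq V(K_0)$. When this inclusion holds, independence gives $M(H,K)=M(H,K_0)\,\mathbb EW_{K_1}$. Thus
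$$\mathbb E[QW_K]=\mathbb E[QW_{K_0}]\;\mathbb EW_{K_1}.$$
If $K_0\in\mathcal H$, the two displays agree by the previous paragraph. If $K_0$ is empty, both vanish because $\mathbb Ef=\mathbb EQ=0$. ∎

To bound the coefficients, set
$$\beta=\frac{\log n}{2\log d},\qquad\alpha=\max\Big\{\frac{2\beta}\kappa,\ \frac{1+\beta}4\Big\},\qquad\theta(H)=\alpha\,e(H)-\beta\,\nu(H).$$

**Lemma B.3.** *Let $K\in\mathcal H$ and $H\in\mathcal H\cup\{\emptyset\}$. If a coloring of $K$ with nonzero weight reduces to $H$ and has $z$ closed classes, then*
$$\theta(K)\ge\theta(H)+z .$$

*Proof.* Give each half-edge of $K$ a credit of $\alpha/2$, for a total of $\alpha e(K)$. In each open class, set aside one half-edge at each end. This uses $\alpha e(H)$.

Call the vertices of $V(K)\setminus(V(H)\cup\{0\})$ *deleted*. There are $\nu(K)-\nu(H)$ of them. We must show that the remaining credit pays $\beta$ for each deleted vertex and $1$ for each closed class.

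A deleted vertex has even degree in every class. By (P1) this degree is zero or at least $4$. Together with (P2), this shows that a deleted vertex which meets an open class, or an edge colored in $R$, has at least $\kappa$ half-edges outside the closed classes. None of them has been set aside. They carry credit at least $\alpha\kappa/2\ge\beta$, which pays for the vertex. Call the other deleted vertices *inner*. All edges at an inner vertex belong to closed classes.

Split the closed classes into their connected components, called *pieces*. There are at least $z$ pieces, and none of their credit has been used. We claim that the pieces can be ordered so that each contains a vertex that is not inner or that belongs to an earlier piece. Choose the pieces greedily. If the process stopped early, the remaining pieces would contain only inner vertices and would share no vertex with the chosen pieces. They would then form a union of components of $K$ avoiding $0$. This is impossible, since $K$ is connected and contains $0$.

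Charge each inner vertex to the first piece that contains it. A piece with $t$ vertices is charged for at most $t-1$ of them. Since there are no loops, $t\ge2$. By (P1), all degrees in the piece are at least $4$, so its credit is at least $2\alpha t$. As $2\alpha\ge4\beta/\kappa\ge\beta$, the credit left after paying for its vertices is at least
$$2\alpha t-\beta(t-1)=(2\alpha-\beta)t+\beta\ \ge\ 4\alpha-\beta\ \ge\ 1 .$$
This pays for the $z$ closed classes. ∎

**Lemma B.4.** *For every $K\in\mathcal H\cup\{\emptyset\}$, we have $|r_K|\le(2L^8)^{e(K)}\,d^{\theta(K)}$.*

*Proof.* The bound holds for $K=\emptyset$. Let $K\in\mathcal H$ and use induction on $e(K)$.

Two colorings have the same *type* if they differ by a permutation of $J$. The type determines the graph $H$ to which the coloring reduces, if there is one, and the weight $w$. A type with $e$ open and $z$ closed classes contains $(m)_{e+z}\le(m)_e\,d^z$ colorings. By (4), it contributes at most $|w|\,d^z$ to $|M(H,K)|$.

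Consider the types that reduce to a graph with $e(K)-h$ edges, where $h\ge1$. Call an edge *trivial* if it forms a class by itself. An open class with $i\ge2$ edges contributes $i-1\ge i/2$ to $h$. Each edge in a closed class, and each edge colored in $R$, contributes $1$. So the number of nontrivial edges is between $1$ and $2h$.

Such a type is specified by a list of $2h$ nontrivial edges, with repetitions allowed, each marked by a color in $R$ or by a class number in $[D]$. Hence there are at most $(DL)^{2h}\le L^{4h}$ such types.

The sum of the absolute values of the coefficients of $\mathrm{He}_\mu$ is the number of involutions of $\mu$ points. So $|\mathrm{He}_\mu(1)|\le\mu!\le D^\mu$ for $\mu\le D$. Trivial edges contribute factors $\mathrm{He}_1(1)=1$. There are at most $4h$ other half-edges, and $\mathbb E|f|\le1$. Thus $|w|\le L^{4h}$.

By Lemma B.3, every type with $w\ne0$ that appears in (5) has $d^{\theta(H)+z}\le d^{\theta(K)}$. The induction hypothesis now gives
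$$|r_K|\le\sum_{h=1}^{e(K)}L^{8h}\,(2L^8)^{e(K)-h}\,d^{\theta(K)}\le(2L^8)^{e(K)}d^{\theta(K)}.\qquad∎$$

### B.3 Proof of Theorem 3.2

A graph in $\mathcal H$ with $e$ edges has $1\le\nu\le e$. For given $e$ and $\nu$, there are at most $n^\nu\binom{\nu+1}2^e\le n^\nu D^{2e}$ such graphs. We also have $d^{2\beta}=n$ and
$$d^{2\alpha-1}=\max\big\{\lambda^{2/\kappa},\ (n/d^2)^{1/4}\big\}\le\lambda^{1/4}.$$
By orthogonality, (3) and Lemma B.4,
$$\mathbb EQ^2\le\sum_{e=1}^D\sum_{\nu=1}^e n^\nu D^{2e}\,(2L^8)^{2e}\,d^{2\alpha e}\,n^{-\nu}\Big(\frac2d\Big)^e\le\sum_{e\ge1}\big(16L^{18}\lambda^{1/4}\big)^e=\sum_{e\ge1}\Big(\frac\eta2\Big)^e\le\eta,$$
where we used $e\le2^e$. Lemma B.2 and Cauchy–Schwarz give $(\mathbb E[fp])^2=(\mathbb E[Qp])^2\le\eta\,\mathbb Ep^2$. This is (2). ∎

## C Proofs of the Upper Bounds

For a random variable $\xi\ge0$, write $\xi\prec b$ if $(\mathbb E\xi^p)^{1/p}\le C_{p,\tau}\,d^\tau b$ for all $p\ge1$ and $\tau>0$. By the Minkowski and Hölder inequalities, such bounds can be added and multiplied. We use two standard results.

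*Hypercontractivity* (O'Donnell, 2014, Theorem 9.21, with Minkowski's inequality). If $F$ is a vector-valued polynomial of degree $r$ in independent uniform signs and $p\ge2$, then
$$(\mathbb E\|F\|^p)^{1/p}\le(p-1)^{r/2}(\mathbb E\|F\|^2)^{1/2}.$$

*Matrix moment inequality* (Chen et al., 2012, Theorem A.1, after symmetrization and Hermitian dilation). Let $Y_1,\dots,Y_n$ be i.i.d. copies of a random matrix $Y$ with at most $N$ rows and columns. Let $\bar Y$ be their average and $\sigma^2=\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}$. For $p\ge2$,
$$(\mathbb E\|\bar Y-\mathbb EY\|^p)^{1/p}\le C_p\log(2N)\Big(\frac\sigma{\sqrt n}+\frac{(\mathbb E\max_i\|Y_i\|^p)^{1/p}}n\Big).$$
In particular, if $n$ and $N$ are polynomial in $d$ and $\|Y\|\prec b$, then
$$\|\bar Y-\mathbb EY\|\prec\sigma/\sqrt n+b/n.\tag{6}$$

Let $h_r(x)$ be the Hermite tensor of order $r$. Its entry at $(j_1,\dots,j_r)$ is $\prod_j\mathrm{He}_{\mu_j}(x_j)$, where $\mu_j$ counts the occurrences of $j$. Thus $h_1(x)=x$ and $h_2(x)=xx^\top-I$. For orthogonal $U$, we have $h_r(Ux)=U^{\otimes r}h_r(x)$.

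### C.1 Proof of Theorem 4.1

*1) The diagonal projection.* On the space of symmetric matrices, let $\Pi$ be the orthogonal projection onto the diagonal matrices. Define
$$\widehat C(A)=\frac1{2n}\sum_{i=1}^n\langle A,h_2(x_i)\rangle\,h_2(x_i).$$
Since $h_2(x_i)$ has zero diagonal, $\widehat C\Pi=\Pi\widehat C=0$. Orthonormality of the products $x_jx_l$, $j<l$, gives $\mathbb E\widehat C=I-\Pi$.

Each summand $Y=h_2\otimes h_2/2$ satisfies $\|Y\|\le d^2$ and $Y^2\preceq d^2Y$. By (6),
$$\|I-\Pi-\widehat C\|\prec d/\sqrt n+d^2/n\prec d^{-\varepsilon/2}.$$
For a constant $t$, put $\widehat\Pi=(I-\widehat C)^t$. Then $\widehat\Pi-\Pi=(I-\Pi-\widehat C)^t$, so $\|\widehat\Pi-\Pi\|\prec d^{-t\varepsilon/2}$.

*2) Simulating the predictor (1).* For $z\in\{\pm1\}^d$, every power sum equals $d$ or $\sum_jz_j$. Newton's identities therefore give $\sum_{|A|\le s}\chi_A(z)=\mathcal K(\sum_jz_j)$, where $\mathcal K$ has degree at most $s$ and coefficients of size $d^{O(1)}$.

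Write $\rho(\xi)=\sum_{q\text{ odd}}\rho_q\xi^q$ and $x\circ x'=(xx'^\top+x'x^\top)/2$. Expanding the powers of $\hat g_A$ in (1) gives
$$F=\sum_{q\text{ odd}}\frac{\rho_q}{n^q}\sum_{i_1,\dots,i_q}y_{i_1}\cdots y_{i_q}\;\mathcal K\Big(\mathrm{tr}\big[\Pi(x_0\circ x_{i_1})\,\Pi(x_{i_2}\circ x_{i_3})\cdots\Pi(x_{i_{q-1}}\circ x_{i_q})\big]\Big).$$
Let $\widehat F$ be the same expression with $\widehat\Pi$ in place of $\Pi$. Rotating the instances by $U$ conjugates every factor inside the trace by $U$, so $\widehat F$ is rotation invariant. It has constant degree and can be evaluated in polynomial time.

Since $\|x\circ x'\|_F\le d$, we have $|\widehat F-F|\prec d^{C-t\varepsilon/2}$, with an exponent $C$ that does not depend on $t$. Choose $t>2C/\varepsilon$. The theorem follows from part 1 of Proposition 2.2. ∎

### C.2 Proof of Theorem 4.2

Split the data into $2s+1$ equal batches. From now on $n$ denotes the batch size, which is of order $d^{\kappa/2+\varepsilon}$.

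Flatten $h_1(x),\dots,h_\kappa(x)$ along their first index and concatenate them into a matrix $h(x)$ with $d$ rows and $O(d^{\kappa-1})$ columns. Since $\kappa\le3$, every entry of $h$ on the cube is a nonconstant character times $0$, $1$ or $-2$. Each character occurs in at most six nonzero entries. Hence, for every fixed matrix $B$,
$$\mathbb E\langle B,h(x)\rangle^2\le24\|B\|_F^2.\tag{7}$$

For a symmetric matrix $P$, define
$$\phi_P(x,y)=e_y\otimes(1,Px)^{\otimes2^s},\qquad\Psi_P=h(x)\otimes\phi_P(x,y)^\top,\qquad A(P)=\mathbb E\Psi_P,$$
where $e_y$ is the indicator vector of the label. The matrices $\Psi_P$ and $A(P)$ have $d$ rows.

*1) The population iteration.* Put $P_0=0$. Let $P_{i+1}$ be the orthogonal projection onto the range of
$$M_i=P_i+A(P_i)A(P_i)^\top .$$
Suppose $P_i$ is supported on $S\times S$. An entry of $h(x)$ that involves an index outside $S$ has mean zero given $(x_S,y)$. So $M_i$ is supported on $S\times S$, and this block does not depend on $d$. By induction, the ranges of the $P_i$ form an increasing chain in $\mathbb R^S$. Once the chain stops growing it stays constant, so $P_{s+1}=P_s$.

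Write $P=P_s$ and $P^\perp=I-P$. Then $P^\perp A(P)=0$. The vector $Px$ takes at most $2^s$ values, so by interpolation every function of $(Px,y)$ is linear in $\phi_P$. It follows that
$$P^\perp\,\mathbb E[h(x)\mid Px,y]=0.\tag{8}$$

The blocks $h_1$ and $h_2$ of (8) show that $(P^\perp x)_j$ has conditional mean $0$ and conditional second moment $P^\perp_{jj}$. Taking conditional expectations in $1=((Px)_j+(P^\perp x)_j)^2$ gives $(Px)_j^2=P_{jj}$ on the whole cube. A linear form whose square is constant on the cube has at most one nonzero coefficient. Since $P_{jj}=\sum_lP_{jl}^2$, the matrix $P$ is diagonal.

Thus $P$ projects onto a set of coordinates $T\subseteq S$. If $B\subseteq S\setminus T$ and $1\le|B|\le\kappa$, then $\chi_B$ is an entry of $h$ in a row outside $T$. So (8) gives $k(T)>\kappa\ge\ell$. By the definition of the leap, $g$ is a function of $x_T$.

*2) Sampling error.* In this step $P$ is any fixed symmetric matrix. We suppress factors that are fixed powers of $1+\|P\|_F$. The bounds then also apply, by conditioning, to a random $P$ that is independent of the batches and satisfies $\|P\|_F\prec1$.

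Hypercontractivity gives $\|\phi_P\|\prec1$. By duality, (7) gives $\|\mathbb E[h\otimes\phi^\top]\|_F^2\le24\,\mathbb E\|\phi\|^2$ for every random vector $\phi$. Telescoping the tensor power in $\phi_P$, we obtain
$$\|A(P)\|_F\prec1,\qquad\|A(P)-A(P_i)\|_F\prec\|P-P_i\|_F.\tag{9}$$

For fixed matrices $B_1$ and $B_2$ of compatible sizes, we claim that
$$\|B_1\Psi_PB_2\|_F\prec\|B_1\|_F\|B_2\|_F.\tag{10}$$
Split $B_2$ into blocks $B_{2,a}$, one for each entry of $\phi_P$. By Cauchy–Schwarz,
$$\|B_1\Psi_PB_2\|_F^2\le\|\phi_P\|^2\sum_a\|B_1h(x)B_{2,a}\|_F^2 .$$
By (7), the sum has expectation at most $24\|B_1\|_F^2\|B_2\|_F^2$. Hypercontractivity controls its higher moments, which proves (10).

Let $\widehat A$ be the average of $\Psi_P$ over a batch. For fixed unit vectors $u$ and $v$, we have $\|u^\top\Psi_P\|\prec d^{(\kappa-1)/2}$ by (7) and hypercontractivity, and $\|\Psi_Pv\|\prec\sqrt d$ by (10). Also $\|\Psi_P\|\prec d^{\kappa/2}$. Since $n\ge d$ for large $d$, (6) and (9) yield
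$$\|\widehat A\|\prec1+\sqrt{d^{\kappa-1}/n}.\tag{11}$$

Now let $B$ be a fixed matrix of the same shape as $\Psi_P$, so that $\|B\|_F\le\sqrt d\,\|B\|$. By (10), the matrix $Y=\Psi_PB^\top$ has $\sigma\prec\sqrt d\,\|B\|$ and $\|Y\|\prec d\,\|B\|$. Hence (6) gives
$$\|(\widehat A-A(P))B^\top\|\prec\sqrt{d/n}\;\|B\|.\tag{12}$$

Let $\widehat A$ and $\widehat A'$ come from two independent batches. Apply (12) to the first batch with $B=\widehat A'$, and to the second with $B=A(P)$. Using (9) and (11),
$$\|\widehat A\widehat A'^\top-A(P)A(P)^\top\|\prec\sqrt{d/n}+d^{\kappa/2}/n\prec d^{-\varepsilon/2}.\tag{13}$$

*3) The empirical iteration.* Put $\widehat P_0=0$. In round $i=0,\dots,s-1$, compute $\widehat A$ and $\widehat A'$ from two fresh batches with $P=\widehat P_i$, and set
$$\widehat M_i=\widehat P_i+\tfrac12\big(\widehat A\widehat A'^\top+\widehat A'\widehat A^\top\big),\qquad\widehat P_{i+1}=q_i(\widehat M_i).$$
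Here $q_i$ is a fixed polynomial that equals $1$ at the nonzero eigenvalues of $M_i$ and vanishes at $0$ to order at least $1+1/\varepsilon$. It depends only on the link and $\varepsilon$, and $q_i(M_i)=P_{i+1}$.

We show by induction that $\|\widehat P_i-P_i\|_F\prec d^{-\varepsilon/2}$. Assume this for $i$. By (9) and (13), the error $E=\widehat M_i-M_i$ satisfies $\|E\|\prec d^{-\varepsilon/2}$. Expand $q_i(M_i+E)-q_i(M_i)$ into words in $M_i$ and $E$.

- A word containing both letters has Frobenius norm $\prec d^{-\varepsilon/2}$, because $\|M_i\|_F=O(1)$.
- A word $E^r$ has $r\ge1+1/\varepsilon$, so $\|E^r\|_F\le\sqrt d\,\|E\|^r\prec d^{-\varepsilon/2}$.

This completes the induction.

*4) Prediction.* Choose a polynomial $q$ with $q(\langle a,a'\rangle)=2^{|T|}\mathbf 1\{a=a'\}$ for $a,a'\in\{\pm1\}^T$. Using the last batch, predict
$$\hat y=\frac1n\sum_iy_i\,q(x_i^\top\widehat P_sx_0).$$
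With $P_s$ in place of $\widehat P_s$, and conditionally on $x_0$, this is an average of bounded independent terms with mean $\mathbb E[y\mid x_T=x_{0,T}]=g(x_0)$. Its mean squared error is therefore $O(1/n)$.

By hypercontractivity and step 3, $|x_i^\top(\widehat P_s-P_s)x_0|\prec d^{-\varepsilon/2}$. So using $\widehat P_s$ changes the prediction by an amount $\prec d^{-\varepsilon/2}$, and $\mathcal E\to0$.

Finally, rotating the instances by $U$ replaces each $\widehat P_i$ by $U\widehat P_iU^\top$, by induction on $i$. Hence $\hat y$ is rotation invariant. It is a composition of a constant number of polynomial maps, each of constant degree and polynomial size. ∎
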